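# A SHORT PROOF OF THE INTEGRALITY THEOREM FOR A TWO LEVEL FACILITY LOCATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two level uncapacitated facility location model in which every customer and every level one facility has at least one possible assignment. Baïou and Barahona characterized the integrality of its linear relaxation by a parity condition on cycles. We give a short, self-contained proof of their theorem, based on an exchange between two 0–1 vectors.

**Keywords.** Two level facility location, integral polytope, exchange argument.

**Mathematics Subject Classification.** 90C27, 90C57.

## 1. Introduction

We consider a location problem with customers and two levels of facilities. Every customer chooses an open facility of level one, and every open facility of level one chooses an open facility of level two. Kantor and Peleg [7] studied such hierarchies from the point of view of approximation. Baïou and Barahona [2, Theorem 4.1] determined when the natural linear relaxation is integral. Our purpose is to prove their theorem directly.

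The only earlier proof known to us is the one in [2]. It obtains necessity from a family of valid inequalities. For sufficiency it transforms the graph, applies the integrality theorem of [1] for a one level model, and then takes a face and a projection. The theorem of [1] was strengthened to total dual integrality by Chen, Chen and Zang [4].

Our proof uses none of these results and stays in the original graph. We write a rational point of the relaxation as an average of 0–1 vectors that are allowed to use closed facilities. If one of them does so, then either an exchange between two vectors reduces the number of such assignments, or we find a forbidden cycle. This also avoids a step of the transformation in [2] that fails for some graphs, see Section 4.

Exchanging two colours on a connected component is Kempe's classical device, and our model is its use in König's edge colouring theorem [8]. Related decomposition and integrality results belong to Berge's theory of balanced matrices [3, 5], which is the general setting for parity conditions of this kind. We need nothing from that theory. The half-integral point that we use for necessity is a variant of the one in [2].

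We now fix the model. Let $G=(V,A)$ be a directed graph whose nodes are partitioned into customers $V_0$, level one facilities $V_1$ and level two facilities $V_2$, with $A\subseteq (V_0\times V_1)\cup(V_1\times V_2)$. The variable $x(a)$ records the use of the arc $a$, and $y(v)$ records the opening of $v$. It is convenient to regard customers as nodes that are always open. Apart from these constant coordinates, the polytope $P(G)$ of [2] is given by

$$y(u)=1,\quad \forall u\in V_0, \tag{1.1}$$

$$\sum_{(u,v)\in A}x(u,v)=y(u),\quad \forall u\in V_0\cup V_1, \tag{1.2}$$

$$x(u,v)\le y(v),\quad \forall (u,v)\in A, \tag{1.3}$$

$$0\le x\le 1,\qquad 0\le y\le 1. \tag{1.4}$$

The *two level facility location problem* asks for a 0–1 vector of $P(G)$ that minimizes a given linear cost.

Section 2 contains the notation, and Section 3 contains the theorem and its whole proof. In Section 4 we discuss the transformation of [2], and show that the same exchange proves the one level result used there.

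## 2. Preliminaries

The set of arcs leaving a node $w$ is $\delta^+(w)$. Paths and cycles are simple, and may traverse arcs in either direction. For a cycle $C$, let $\dot C$ be the set of its *sources*, the nodes that are the tail of two arcs of $C$. Every other node of $C$ is the head of an arc of $C$. As in [2], the cycle is *d-even* or *d-odd* according to the parity of $|\dot C|$.

Suppose that each arc of $C$ carries one of two values. The value *changes* at a node if the two arcs of $C$ at that node carry different values. Since $C$ is closed, the number of changes is even.

A polytope is *integral* if it has no fractional extreme point. For $P(G)$, this means that it is the convex hull of its 0–1 vectors.

## 3. On the extreme points of $P(G)$

Let $\bar V_1$ consist of the heads of the arcs $(u,v)$ with $u\in V_0$ and $|\delta^+(u)|=1$. Let $\bar V_2$ consist of the heads of the arcs $(v,w)$ with $v\in\bar V_1$ and $|\delta^+(v)|=1$. We call the nodes of $\bar V_1\cup\bar V_2$ *forced*, since $y$ equals one on them throughout $P(G)$. The graph $\bar G$ is obtained from $G$ by deleting all arcs with a forced head, and then the isolated nodes $\bar V_2$.

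**Theorem 3.1** (Baïou and Barahona [2]). *Suppose that every node of $V_0\cup V_1$ has an outgoing arc. Then $P(G)$ is integral if and only if $\bar G$ has no d-odd cycle. The "if" part holds without the assumption on outgoing arcs.*

The assumption is implicit in [2], where an outgoing arc is chosen at each such node. Remark 3.4 shows that it is needed and that it causes no loss of generality.

### 3.1. Necessity

Suppose that $P(G)$ is integral, and let $C$ be a cycle of $\bar G$. Put
$$T=V_0\cup\bar V_1\cup\bar V_2\cup\dot C.$$
No arc of $C$ has its head in $T$. Set $y=1$ on $T$ and $y=1/2$ elsewhere. For each $w\in V_0\cup V_1$, define $x$ on $\delta^+(w)$ as follows.

- If $w\in T$ and $w$ has only one outgoing arc, give this arc the value $1$. Here $w\notin\dot C$, so the head of the arc is forced, and the arc is not in $C$.
- Otherwise choose $2y(w)$ arcs leaving $w$, including all arcs of $C$ that leave $w$. Give them the value $1/2$, and give the remaining arcs the value $0$.

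Equations (1.1) and (1.2) hold by construction. Inequalities (1.3) hold because $y\ge 1/2$ and arcs of value $1$ have forced heads. Thus $(x,y)\in P(G)$, and (1.3) is tight on every arc of $C$.

Write $(x,y)$ as a convex combination of 0–1 vectors of $P(G)$, and let $(x',y')$ be one with a positive coefficient. Every inequality that is tight at $(x,y)$ is tight at $(x',y')$. In particular $x'$ vanishes wherever $x$ does.

At a source $w$ of $C$ we have $y'(w)=1$, and $x'$ vanishes on the arcs leaving $w$ outside $C$. So the two arcs of $C$ at $w$ have different values of $x'$.

At any other node $w$ of $C$, both arcs of $C$ have the value $y'(w)$. For an entering arc this is the tightness of (1.3). For a leaving arc it follows from (1.2), since $w\notin T$ and so $x'$ vanishes on all other arcs leaving $w$.

Hence $x'$ changes exactly at the sources, and $|\dot C|$ is even. □

### 3.2. Sufficiency

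The extreme points of $P(G)$ are rational, so the following lemma completes the proof of Theorem 3.1.

**Lemma 3.2.** *Suppose that $\bar G$ has no d-odd cycle. Let $(x,y)\in P(G)$, and let $N$ be a positive integer such that $N(x,y)$ is integral. Then $(x,y)$ is the average of $N$ vectors of $P(G)$ with 0–1 coordinates.*

*Proof.* A *plan* is a 0–1 vector satisfying (1.1) and (1.2), but not necessarily (1.3). The *block* of a node $w$ consists of $y(w)$ and the variables $x(b)$, $b\in\delta^+(w)$. The blocks partition the variables, and each equation involves only one block.

There are $N$ plans $(x^i,y^i)$ with average $(x,y)$. Indeed, open each node $w$ in $Ny(w)$ of the plans. If $w\notin V_2$, distribute these plans among the arcs $b\in\delta^+(w)$, giving $Nx(b)$ of them to $b$. This is possible by (1.2).

Choose such a family so that the total number of violations of (1.3) is minimum. We claim that there are none. Suppose that an arc $a=(u,v)$ has $x^1(a)=1$ and $y^1(v)=0$. Since $x(a)\le y(v)$, another plan, say the second, has $x^2(a)=0$ and $y^2(v)=1$. For all arcs $b$ and nodes $w$, put
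$$d(b)=x^1(b)-x^2(b),\qquad d(w)=y^1(w)-y^2(w).$$
Call an arc $b=(p,q)$ a *link* if $d(b)=d(q)\neq0$. The arc $a$ is not a link, as $d(a)=1$ and $d(v)=-1$. Let $K$ consist of $v$ and all nodes joined to $v$ by a path of links.

*Case 1: $u\notin K$.* Exchange the blocks of the nodes of $K$ between the first two plans. This gives a family of plans with the same average. Before the exchange, the number of violations on an arc $b=(p,q)$ in these two plans is
$$x^1(b)\bigl(1-y^1(q)\bigr)+x^2(b)\bigl(1-y^2(q)\bigr).$$
It stays the same if both ends of $b$ are in $K$, or if neither is. If exactly one end is in $K$, it becomes
$$x^1(b)\bigl(1-y^2(q)\bigr)+x^2(b)\bigl(1-y^1(q)\bigr),$$
so it changes by $d(b)d(q)$. Such an arc is not a link, hence $d(b)d(q)\le 0$. For $a$ the change is $-1$. This contradicts minimality.

*Case 2: $u\in K$.* A path of links from $v$ to $u$, together with $a$, forms a cycle $C$. Every arc $b=(p,q)$ of $C$ has $d(b)=\pm1$ and $d(q)=\pm1$. In particular $q$ is closed in some plan, so $y(q)<1$ and $q$ is not forced. Thus $C$ is a cycle of $\bar G$.

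We count the changes of $d$ on the arcs of $C$. A plan uses at most one arc leaving any node, so $d$ changes at every source.

Let $w$ be any other node of $C$. It is the head of an arc of $C$, so it is open in exactly one of the two plans. Only that plan can use an arc leaving $w$. Hence an arc of $C$ leaving $w$ has the value $d(w)$. A link entering $w$ also has the value $d(w)$. The only arc of $C$ that is not a link is $a$, and it enters $v$ with the value $-d(v)$.

Therefore $d$ changes exactly at the sources and at $v$, which is not a source. So $|\dot C|+1$ is even and $C$ is d-odd, a contradiction. □

Linear programming finds an optimal extreme point of $P(G)$, or shows that $P(G)$ is empty, in polynomial time [6]. We thus recover Theorem 4.3 of [2].

**Corollary 3.3.** *If $\bar G$ has no d-odd cycle, then the two level facility location problem on $G$ can be solved in polynomial time.*

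**Remark 3.4.** Theorem 3.1 decides integrality for every $G$. If $v\in V_1$ has no outgoing arc, then $y(v)$ and the variables of the arcs entering $v$ vanish on $P(G)$. Deleting all such nodes only removes zero coordinates. If a customer then has no outgoing arc, $P(G)$ is empty. Otherwise the theorem applies to the remaining graph.

This deletion cannot be omitted. Take customers $u_1,u_2,u_3$, level one facilities $v_1,v_2,v_3$ and one level two facility $w$. The arcs are $(u_i,v_j)$ for $i\ne j$, together with $(v_1,w)$ and $(v_2,w)$. Then $\bar G=G$, and the cycle through the $u_i$ and the $v_j$ has three sources. However, $y(v_3)=0$ fixes every variable at $0$ or $1$ except $x(u_3,v_1)$ and $x(u_3,v_2)$, whose sum is one. So $P(G)$ is a segment with integral ends.

## 4. On the relation with the one level model

Nothing in this section is needed for Theorem 3.1. For a cycle $C$ of any directed graph, let $\tilde C$ be the set of nodes that are the head of one arc of $C$ and the tail of another. The cycle is *g-odd* if $|\dot C|+|\tilde C|$ is odd. This agrees with the definition in [2], since a cycle has as many sources as nodes with two entering arcs.

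### 4.1. Splitting the nodes of level one

The proof in [2] replaces each $v\in V_1$ by an arc $(v',v'')$, where $v'$ inherits the entering arcs and $v''$ the leaving arcs. It asserts that the transformed graph has no g-odd cycle when $\bar G$ has no d-odd cycle. However, a cycle may visit both $v'$ and $v''$ without using the arc between them, and then the assertion can fail.

For example, let $G$ be the union of the two cycles
$$v\leftarrow u_i\to p_i\to w_i\leftarrow q_i\to z_i\leftarrow v,\qquad i=1,2,$$
which share only $v$. Here $u_i\in V_0$, $v,p_i,q_i\in V_1$ and $w_i,z_i\in V_2$. No node is forced. These are the only cycles of $G$, and each has two sources. After the transformation, the two paths
$$v'\leftarrow u_i\to p_i'\to p_i''\to w_i\leftarrow q_i''\to z_i\leftarrow v'',\qquad i=1,2,$$
form a cycle $C$ with $|\dot C|=5$ and $|\tilde C|=4$. This cycle is g-odd.

The difficulty does not arise in Lemma 3.2, because all variables of a block are exchanged together and the cycle is found in $G$ itself.

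### 4.2. The one level theorem

The result of [1] on which the proof in [2] relies follows from the same exchange.

**Theorem 4.1** (Baïou and Barahona [1]). *Let $H=(W,B)$ be a loopless directed graph with no g-odd cycle. Then the nonnegative solutions of*
$$y(w)+\sum_{b\in\delta^+(w)}x(b)=1,\quad\forall w\in W, \tag{4.1}$$
$$x(p,q)\le y(q),\quad\forall (p,q)\in B, \tag{4.2}$$
*form an integral polytope.*

*Proof.* A plan is now a 0–1 solution of (4.1), that is, a vector with exactly one $1$ in each block. A rational point of the polytope is an average of $N$ plans, built one block at a time. Choose them with the fewest violations of (4.2), and suppose that $a=(u,v)$ is violated. Define $d$, the links and $K$ as in Lemma 3.2. Case 1 applies without change, so $a$ and a path of links form a cycle $C$.

List the arcs of $C$ and its nodes outside $\dot C$ in cyclic order. The value of $d$ is $\pm1$ on every item. By (4.1), two nonzero values of $d$ in the same block have opposite signs. So the sign changes between the two arcs at each source, and between each node of $\tilde C$ and its leaving arc. Between an arc and its head, it changes only for $a$. Thus $|\dot C|+|\tilde C|+1$ is even and $C$ is g-odd, a contradiction. Hence all the plans lie in the polytope. □
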